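# The Cost of Confidence in Nonsmooth Stochastic Convex Optimization with Exact Function Values: a Lower Bound and a Nearly Optimal Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of an $M$-Lipschitz convex function over a Euclidean domain of radius $R$, when the oracle returns exact function values and subgradients with light-tailed noise of level $\sigma$. Let $r=\epsilon/R$ be small relative to $M$ and $\sigma$, let $\Lambda\le1/4$, and put $\ell=\log(1/\Lambda)$. We prove that the dimension-free complexity of reaching accuracy $\epsilon$ with probability $1-\Lambda$ is

$$\frac{M^2+\sigma^2}{r^2}+\frac{\sigma\sqrt M}{r^{3/2}}\,\ell^{3/4}+\frac{\sigma}{r}\,\ell ,$$

up to a power of the logarithm of this expression. For $\mu$-strongly convex functions with $\mu R\le M/2$, the same holds with $r=\max\{\epsilon/R,\sqrt{\mu\epsilon}\}$. The middle term comes from an interaction between nonsmoothness and noise, and it can exceed the other two by a polynomial factor. The lower bound holds for all randomized algorithms. The upper bound is attained by a method that repeatedly halves its collection of cutting planes and re-estimates those that remain.

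**Keywords:** stochastic approximation, nonsmooth optimization, oracle complexity, large deviation, vector balancing

## 1 Introduction

A stochastic approximation (SA) method is usually run once, so the tail of its error matters as much as the mean. Nemirovski et al. [21] proved large-deviation bounds for mirror descent SA. Ghadimi and Lan [11] did so for their accelerated method, AC-SA, and asked whether their bounds for strongly convex problems could be improved. Improvements followed in [12, 14].

For convex problems with stochastic subgradients bounded by $\sigma$, the answer is now regarded as settled. Accuracy $\epsilon$ with probability $1-\Lambda$ costs

$$\Theta\left(\frac{\sigma^2R^2}{\epsilon^2}\log\frac1\Lambda\right) \tag{1.1}$$

oracle calls; see Carmon and Hinder [6, Proposition 1] and Ma et al. [19]. More recently, van Parys [24] studied the optimal failure exponent of methods that observe noisy subgradients.

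The oracle of [11], however, also returns a function value, with a noise level of its own. That paper uses these values for validation, and remarks that cheap evaluations would allow AC-SA to choose the best of three candidate points. This raises the question of how far accurate values can improve the large-deviation results. The lower bound in (1.1) does not answer it, since it relies on noisy values. Exact values have been combined with random gradients in line-search methods for smooth problems [7] (see also [3]), but we know of no published minimax result for the nonsmooth case.

We consider the problem

$$f^*:=\min_{x\in X}f(x), \tag{1.2}$$

where $X\subset\mathbb R^n$ is a compact convex set with nonempty interior, contained in a Euclidean ball of radius $R$. The function $f$ is $M$-Lipschitz, and $f-\frac\mu2\|\cdot\|^2$ is convex for some $\mu\ge0$. This is the Lipschitz case of [11], with the Euclidean norm and no composite term. A call at $x\in X$ draws a fresh independent sample $\xi$ and returns $F(x,\xi)$ and $G(x,\xi)$, where $\mathbb E[G(x,\xi)]=g(x)\in\partial f(x)$ and $\|g(x)\|\le M$. We make two assumptions.

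**B1:** $\mathbb E[\exp\{\|G(x,\xi)-g(x)\|^2/\sigma^2\}]\le e$ for all $x\in X$.

**B2:** $F(x,\xi)=f(x)$ for all $x\in X$.

B1 is Assumption A2 of [11], and B2 is the noiseless case of its Assumption A3. Every call is counted, including those made only for a value.

An *$(\epsilon,\Lambda)$-solution* is a random point $\bar x\in X$ with $\mathrm{Prob}\{f(\bar x)-f^*>\epsilon\}\le\Lambda$. Let $N^*$ be the least number of calls with which, for every $n$ and $X$, some randomized algorithm finds an $(\epsilon,\Lambda)$-solution of every instance. The algorithm knows $X$ and all parameters. Put

$$r:=\max\Big\{\frac\epsilon R,\sqrt{\mu\epsilon}\Big\},\qquad \ell:=\log\frac1\Lambda,\qquad
\mathcal N:=\frac{M^2+\sigma^2}{r^2}+\frac{\sigma\sqrt M}{r^{3/2}}\,\ell^{3/4}+\frac\sigma r\,\ell . \tag{1.3}$$

We show that there are absolute constants $c,C>0$ such that, whenever

$$\mu R\le M/2,\qquad r\le c\min\{M,\sigma\},\qquad \Lambda\le1/4, \tag{1.4}$$

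we have

$$c\,\mathcal N/\log\mathcal N\ \le\ N^*\ \le\ C\,\mathcal N\log^{10}\mathcal N. \tag{1.5}$$

Our contribution has two parts. Firstly, we prove that the middle term of (1.3) is necessary. The bounds of [11] are sums of a deterministic and a stochastic cost. With exact values, the two sources of difficulty interact. For example, when $M=\sigma$ and $\kappa=M/r$, there are three regimes:

| Confidence level | Order of $\mathcal N$ |
|---|---|
| $\ell\le\kappa^{2/3}$ | $\kappa^2$ |
| $\kappa^{2/3}\le\ell\le\kappa^2$ | $\kappa^{3/2}\ell^{3/4}$ |
| $\ell\ge\kappa^2$ | $\kappa\ell$ |

At $\ell=\kappa$, the outer terms of (1.3) have order $\kappa^2$, the middle term is $\kappa^{9/4}$, and (1.1) has order $\kappa^3$.

Secondly, we construct an algorithm that attains all three terms up to logarithmic factors, for every ratio $\sigma/M$. Because of these factors, it improves on (1.1) only when $\ell$ and $\sigma/r$ exceed a power of $\log\mathcal N$.

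Section 2 collects the tools. Section 3 proves the lower bound, Section 4 presents and analyzes the algorithm, and Section 5 lists the questions that remain.

### 1.1 Notation and terminology

- $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. The coordinate vectors are $\mathbf e_i$, and $x^*$ is a solution of (1.2).
- $c$ and $C$ are positive absolute constants that may change from line to line. We write $a\asymp b$ if $ca\le b\le Ca$.
- The *transcript* of a run is the sequence of oracle answers.

## 2 Preliminary: probabilistic tools and finite differences

We use the following known facts.

- **F1** [9]. If a $d\times b$ matrix $W$ with $b\le d$ has independent $N(0,\alpha^2)$ entries, then $\mathrm{Prob}\{\|W\|>3\alpha\sqrt d\}\le e^{-d/2}$.
- **F2** [5]. A Gaussian vector conditioned on a convex set of positive probability is log-concave, and the conditioning does not increase the variance of any linear form.
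- **F3** (see [18]). Linear images and independent sums of log-concave vectors are log-concave. A centered log-concave variable $Z$ satisfies $\mathbb EZ^4\le C(\mathbb EZ^2)^2$. Hence $\mathbb E Z_+\ge c(\mathbb EZ^2)^{1/2}$, and the Paley–Zygmund inequality gives $\mathrm{Prob}\{Z\ge c_0(\mathbb EZ^2)^{1/2}\}\ge c_0$ for an absolute constant $c_0\in(0,1)$.
- **F4** [15, Theorem 2.1]. If Euclidean martingale differences $d_1,\dots,d_b$ satisfy $\mathbb E[\exp\{\|d_j\|^2/\sigma^2\}\mid\text{past}]\le e$, then $\mathbb E\exp\{\|\sum_jd_j\|^2/(Cb\sigma^2)\}\le2$.

The first lemma shows that, near any point, one function value measures one directional derivative. Random perturbation is used for a similar purpose in [17].

**Lemma 1** *Let $x\in X$ and $\eta,\delta>0$. Without calling the oracle, one can choose $h>0$ and a random $y$ such that $\|y-x\|\le\eta$, the ball of radius $h$ about $y$ lies in $X$, and with probability at least $1-\delta$,*

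$$\left|\frac{f(y+hv)-f(y)}h-\langle g(y),v\rangle\right|\le\eta\quad\text{for all unit vectors }v .$$

*Proof.* Draw $y$ uniformly from a closed cube, of side $a$, that lies in the interior of $X$ and within $\eta$ of $x$. For small $k>0$, put $h=k/\sqrt n$ and

$$D=\sum_i[f(y+k\mathbf e_i)+f(y-k\mathbf e_i)-2f(y)].$$

The function $w\mapsto f(y+w)-f(y)-\langle g(y),w\rangle$ is convex and nonnegative. It is therefore at most $D$ on the convex hull of the points $\pm k\mathbf e_i$, which contains the ball of radius $h$. The integral of the $i$-th summand across the cube in direction $\mathbf e_i$ telescopes and is at most $2Mk^2$. Thus $\mathbb ED\le2nMk^2/a$, and $\mathrm{Prob}\{D>\eta h\}\le\delta$ for small enough $k$. ∎

The second lemma is a form of the Gram–Schmidt walk of Bansal et al. [2]. The augmentation in its proof is due to Harshaw et al. [13].

**Lemma 2** *Given vectors $w_p$ of norm at most $\tau$, one can draw signs $\omega_p\in\{-1,1\}$ such that, for all $v$ and $\theta$,*

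$$\mathbb E\exp\Big\{\sum_p\omega_p\langle w_p,v\rangle\Big\}\le e^{40\tau^2\|v\|^2},\qquad \mathbb E\exp\Big\{\sum_p\omega_p\theta_p\Big\}\le e^{40\|\theta\|^2}.$$

*Proof.* By [2, Theorem 1.3], vectors of norm at most one can be signed at random, in polynomial time, so that their signed sum $Y$ satisfies $\mathbb Ee^{\langle Y,u\rangle}\le e^{20\|u\|^2}$ for all $u$. Apply this to the vectors $(w_p/\tau,\mathbf e_p)/\sqrt2$. ∎

## 3 A lower complexity bound

We state the bound and describe the hard instances in Subsection 3.1, and analyze them in Subsection 3.2.

### 3.1 The bound and the hard instances

**Theorem 3** *Under (1.4), we have $N^*\ge c\,\mathcal N/\log\mathcal N$.*

Exact values satisfy any bound on the value noise. The theorem therefore also holds under Assumption A3 of [11], at every noise level.

In all our instances, $X$ is the ball of radius $R$ about the origin and $f=h+\frac\mu2\|\cdot\|^2$, where $h$ is a maximum of linear forms. By (1.4), $f$ is admissible if these forms have norm at most $M/2$. Define

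$$\rho(h):=-\min_{\|z\|\le1}h(z),\qquad \varphi(s):=\min_{0\le\tau\le R}\Big\{\frac{\mu\tau^2}2-s\tau\Big\}.$$

Then $f^*=\varphi(\rho(h))$, and $h(z)\ge-r\|z\|$ implies $f(z)\ge\varphi(r)$. The minimizer $\tau=\min\{R,r/\mu\}$ in $\varphi(r)$ satisfies $r\tau\ge\epsilon$ and $\varphi(\rho)\le\varphi(r)-(\rho-r)\tau$. Consequently,

$$f(z)\ge\varphi(r)\ \text{ and }\ \rho(h)>2r\quad\Longrightarrow\quad f(z)-f^*>\epsilon. \tag{3.1}$$

The middle term of (1.3) comes from the following family. Let $b\le d$, write $z=(x,y)\in\mathbb R^d\times\mathbb R^b$, and let $W$ be a matrix with rows $w_1,\dots,w_d\in\mathbb R^b$. Put

$$h_W(x,y):=\max_{j\le d}\Big\{\frac M4\Big(x_j-\frac1d\sum_{i=1}^dx_i\Big)+\langle w_j,y\rangle\Big\},\qquad \bar w:=\frac1d\sum_{j=1}^dw_j. \tag{3.2}$$

The oracle uses the smallest maximizing index $j$, and adds noise $\xi\sim N(0,\frac{\sigma^2}{4b}I)$ to the $y$-part of the subgradient. B1 holds because $(1-\frac1{2b})^{-b/2}\le e$. An answer is equivalent to the triple

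$$\big(j,\ \langle w_j,y\rangle,\ w_j+\xi\big). \tag{3.3}$$

A maximum is at least an average, so $h_W(x,y)\ge\langle\bar w,y\rangle$. Equality holds at $x=-4Wy/M$. Hence

$$\rho(h_W)\le\|\bar w\|\ \text{ always},\qquad \rho(h_W)\ge\|\bar w\|/\sqrt2\ \text{ if }\|W\|\le M/4. \tag{3.4}$$

We give $W$ independent $N(0,\alpha^2)$ entries, where $\alpha:=M/(12\sqrt d)$. By F1, except with probability $e^{-d/2}$, we have $\|W\|\le M/4$, and the instance is then admissible.

The optimal value is governed by the average of the rows, whereas each call measures only one row. We will show that the average retains a substantial probability of being unexpectedly large.

### 3.2 Analysis of the hard instances

Fix a deterministic algorithm that makes $t$ calls, extended arbitrarily to all sequences of triples (3.3). For $\mathbf j\in\{1,\dots,d\}^t$, the *$\mathbf j$-experiment* answers the $s$-th call using row $j_s$, whether or not this row attains the maximum.

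The $\mathbf j$-experiment is an adaptive linear Gaussian experiment. Given its transcript, the rows are therefore independent with Gaussian laws $\gamma_j$. If row $j$ was used $n_j$ times, the covariance of $\gamma_j$ vanishes on the span of the corresponding vectors $y$. On the orthogonal complement it equals

$$(\alpha^{-2}+4bn_j/\sigma^2)^{-1}I. \tag{3.5}$$

**Lemma 4** *Given the actual transcript, the rows of $W$ are independent and log-concave, and each entry has variance at most $\alpha^2$.*

*Proof.* Run the actual experiment and the $\mathbf j$-experiment with the same $W$ and the same noise. The actual index sequence is $\mathbf j$ exactly when, in the $\mathbf j$-experiment, each $j_s$ is the smallest maximizing index. In that case the two transcripts agree.

The transcript of the $\mathbf j$-experiment determines the queries and the values of the selected forms. Given this transcript, the event just described has the form $\{w_j\in K_j\text{ for all }j\}$ with convex sets $K_j$. The actual posterior is thus the product of the laws $\gamma_j(\,\cdot\mid K_j)$, and F2 applies. ∎

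**Lemma 5** *Let $k$ be an integer with $1\le k\le d/128$, and suppose that*

$$t\le\min\Big\{\frac{bd}{40\log d},\ \frac{\sigma^2d}{8b\alpha^2}\Big\}. \tag{3.6}$$

*Put $c_1=c_0/(12\sqrt{128})$. With probability at least $3/4$, the actual transcript $\mathcal T$ satisfies*

$$\mathrm{Prob}\{\|\bar w\|\ge c_1M\sqrt k/d\mid\mathcal T\}\ge c_0^k. \tag{3.7}$$

*Proof.* We first show that much variance remains. Let $\widehat W$ be the actual posterior mean, regarded as a function on all transcripts, and put $D=bd/4$.

In a $\mathbf j$-experiment, at least $d/2$ rows have $n_j\le2t/d$. By (3.6), these rows have $n_j\le b/2$ and $4bn_j/\sigma^2\le\alpha^{-2}$. By (3.5), the posterior covariance of $W$ then has at least $D$ eigenvalues not smaller than $\alpha^2/2$.

A Gaussian variable $Z$ with variance at least $\alpha^2/2$ and any mean satisfies $\mathbb Ee^{-Z^2/\alpha^2}\le2^{-1/2}$. Hence, in each $\mathbf j$-experiment,

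$$\mathrm{Prob}\{\|W-\widehat W\|_F^2\le\alpha^2D/8\}\le e^{D/8}2^{-D/2}\le e^{-D/5}.$$

The actual run agrees with one of $d^t\le e^{D/10}$ such experiments. The same event therefore has actual probability at most $e^{-D/10}<1/8$, where we used $D\ge32$. With probability at least $3/4$, its conditional probability given $\mathcal T$ is at most $1/2$. For such $\mathcal T$, the posterior variances of the entries sum to at least $\alpha^2D/16=\alpha^2bd/64$.

Fix such a transcript. Some column has total variance at least $\alpha^2d/64=2kv$, where $v=\alpha^2d/(128k)\ge\alpha^2$. By Lemma 4, its entries can be partitioned greedily into $k$ groups, each of total variance at least $v$. The group sums are independent and log-concave.

Choose the sign of the posterior mean of the column sum. By F3, with probability at least $c_0^k$, every group sum deviates from its mean by at least $c_0\sqrt v$ in that direction. Then $\|\bar w\|\ge c_0k\sqrt v/d=c_1M\sqrt k/d$. ∎

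**Proof of Theorem 3:** We use random instances, so we may condition on the internal randomness of the algorithm. We treat the outer terms of (1.3) first.

*The term $M^2/r^2$.* This bound is classical [22]. Take a noiseless oracle and $h(z)=\frac M2\max_{i\le n}\varepsilon_iz_i$, with uniform signs $\varepsilon_i$ and $n=\lfloor M^2/(25r^2)\rfloor$. Then $\rho(h)>2r$. By (3.1), an $\epsilon$-optimal point has $h(z)<0$, and so identifies all the signs. Doing this with probability $2/3$ takes at least $n/3-1$ calls [10, Lemmas 8 and 9].

*The term $\sigma^2/r^2$.* Let $h(z)=\langle\theta,z\rangle$ with $\theta\sim N(0,9r^2I/n)$, and let $n\to\infty$. With probability tending to one, $2r<\|\theta\|\le4r$. Use gradient noise $N(0,\sigma^2I/(4n))$.

After $t$ calls, formula (3.5) for a single row shows that the posterior mean has expected squared norm at most $9r^2(t/n+36r^2t/\sigma^2)$. The unit direction $u$ of the output (any unit vector if the output is zero) thus satisfies

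$$\mathbb E\langle\theta,u\rangle^2\le324r^4t/\sigma^2+o(1).$$

If $t\le\sigma^2/(1000r^2)$, Markov's inequality and (3.1) give failure probability at least $2/3-o(1)$.

*The term $\sigma\ell/r$.* Keep the same prior, and let $G=\mu z+B\theta/p$, where $B$ is Bernoulli with parameter $p=4r/\sigma\le1/2$. For $\|\theta\|\le4r$, the noise has norm at most $\sigma$. With probability $(1-p)^t\ge e^{-2pt}$, all $t$ calls have $B=0$. The algorithm then sees only $t$ linear forms of $\theta$, so it fails with conditional probability $1-o(1)$, as above. Hence $\Lambda\ge e^{-2pt}$, that is, $t\ge\sigma\ell/(8r)$.

*The middle term.* Denote it by $U$. In view of the three bounds above, we may assume that

$$U\ge A\Big(\frac{M^2+\sigma^2}{r^2}+\frac{\sigma\ell}r\Big) \tag{3.8}$$

for a large absolute constant $A$. Put $d_0=M\sqrt\ell/r$ and $b_0=\sigma\sqrt{d_0}/M$. Then $U=b_0d_0$ and $U^2=(\sigma/r)^2d_0\ell$. Condition (3.8) gives $M/r\ge A^2\sqrt\ell$, and hence

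$$A^2\ell\le d_0\le \frac{M^2}{r^2}\le \frac UA,\qquad A\le b_0=\frac{\sigma^2\ell}{r^2U}\le\frac\ell A .$$

In particular $\ell\ge A^2$. Choose

$$k=\Big\lfloor\frac{\ell}{2\log(1/c_0)}\Big\rfloor,\qquad d=\Big\lfloor\frac{c_1M\sqrt k}{3r}\Big\rfloor,\qquad b=\lceil b_0\rceil .$$

For large $A$, we have $k\asymp\ell$, $d\asymp d_0$ and $b\asymp b_0$, with constants independent of $A$. Increasing $A$ if necessary, we obtain $\max\{b,128k,2\ell\}\le d$ and

$$\mathbb E\|\bar w\|^2=\frac{M^2b}{144d^2}\le Cr^2\frac{b_0}\ell\le\frac{r^2}4. \tag{3.9}$$

Moreover, the right-hand side of (3.6) is at least $cU/\log U$.

At the cost of one call, let the algorithm query its output $\bar z$, so that $f(\bar z)$ is determined by $\mathcal T$. Suppose that its total number of calls satisfies (3.6). By (3.9) and (3.4), $f(\bar z)\ge\varphi(r)$ with probability at least $3/4$. With probability at least $1/2$, the transcript thus satisfies both this inequality and (3.7). It follows that

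$$\mathrm{Prob}\{f(\bar z)\ge\varphi(r),\ \|\bar w\|\ge3r,\ \|W\|\le M/4\}\ge\tfrac12c_0^k-e^{-d/2}\ge\tfrac12e^{-\ell/2}-e^{-\ell}>\Lambda .$$

On this event the instance is admissible and $\rho(h_W)\ge3r/\sqrt2>2r$. By (3.1), the algorithm fails with probability greater than $\Lambda$ on some admissible instance. Hence $N^*\ge cU/\log U$. ∎

## 4 A nearly optimal algorithm

Subsections 4.1 and 4.2 treat convex problems, and Subsection 4.3 derives the upper bound in (1.5). Replacing $f$ by $f(x_0+Rx)/R$, where $x_0$ is the center of the enclosing ball, leaves $M$ and $\sigma$ unchanged. We therefore describe and analyze the method for $X$ inside the unit ball.

### 4.1 The algorithm and its convergence properties

The method uses a subgradient estimator that removes the noise along directions in which noise has already been seen. The idea resembles the deflation in the trace estimator Hutch++ [20].

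Let $y$ be a point produced by Lemma 1, let $b$ be a power of two, and let $V_0$ be a subspace of dimension at most two. Draw $2b$ stochastic subgradients $G_1,G_1',\dots,G_b,G_b'$ at $y$. Put

$$V_j=V_0+\mathrm{span}\{G_i-G_1,\ G_i'-G_1:\ i\le j\},$$

and let $P_j$ be the orthogonal projector onto $V_j^\perp$. The estimator is

$$\hat g=\frac1b\sum_{j=1}^b\big[(I-P_{j-1})g(y)+P_{j-1}G_j\big]. \tag{4.1}$$

It involves $g(y)$ only through its projection on $V_{b-1}$, whose dimension is at most $2b$. We approximate that projection by finite differences along an orthonormal basis. The total cost is at most $4b$ calls. On the event of Lemma 1, the computed vector is within $\sqrt{2b}\,\eta$ of (4.1).

Following the conic form of Blackwell's approachability [4, 1], we represent cutting planes by vectors in $\mathbb R^{n+1}$. Let

$$A_yg:=(-g,\langle g,y\rangle),\qquad \mathcal K:=\{\nu(x,1):x\in X,\ \nu\ge0\}.$$

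Then $\|A_y\|\le\sqrt2$ and $\langle A_yg,(x,1)\rangle=\langle g,y-x\rangle$.

The method maintains lists $\mathcal B_0,\dots,\mathcal B_H$ and vectors $S_0,\dots,S_H\in\mathbb R^{n+1}$. Write

$$z_i:=\sum_{j>i}(S_j-S_i),\qquad z_{-1}:=0.$$

To *create a record of level $i$ at $y$*, compute $\hat g$ with $b=2^i$ and $V_0=\mathrm{span}\{A_y^Tz_{i-1},A_y^Tz_i\}$. Then append $(y,a)$ to $\mathcal B_i$, where $a=2^iA_y\hat g$.

**The thinned SA algorithm**

Input: powers of two $T\ge m\ge2$ with $m^2\ge T$, and $\Lambda\le1/4$.

0) Set $H=\log_2(T/m)$ and $s=C_1\sigma\log^{3/2}(eT)$, where $C_1$ is a large absolute constant. Set $\tau_i=2^{i+2}M+2s(2^{i/2}+\log T)$. Start with empty lists and all $S_i=0$.

1) Let $\bar S$ be the average of $S_0,\dots,S_H$. Let $p=\nu(x,1)$, with $x\in X$, be its projection onto $\mathcal K$, and put $q=\bar S-p$. Obtain $y$ from $x$ by Lemma 1, with $\eta=M/(2T^4+\nu)$ and $\delta=\Lambda/(2T)$. Create a record $(y,a)$ of level $0$, and add $a-q$ to every $S_i$.

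2) For $i=0,\dots,H-1$ in this order, *halve* $\mathcal B_i$ if it holds $m$ records:

   - Pair the records. For each pair, project the difference $a-a'$ onto the ball of radius $\tau_i$. Draw signs for these vectors by Lemma 2.
   - From each pair keep the first record if the sign is $+1$, and the second otherwise.
   - For each kept record $(y,a)$, create a record $(y,a^+)$ of level $i+1$. Put $E=\sum_{\rm kept}(a^+-2a)$.
   - Add $E$ to $S_{i+1},\dots,S_H$, set $S_i=0$, and empty $\mathcal B_i$.

3) Perform steps 1 and 2 a total of $T$ times. Output the average $\bar x$ of the $m$ points in $\mathcal B_H$.

Hierarchies of halved lists are familiar from quantile sketches [16] and distribution compression [23]. Here each halving is followed by a more accurate measurement, and the correction $E$ influences all later queries. The method never estimates the average of all $T$ subgradients with high confidence. It only needs the $m$ surviving cutting planes to represent that average well at the single point $x^*$.

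**Theorem 6** *Suppose that B1 and B2 hold and $\Lambda\le1/4$. Let $T\ge2$ be a power of two, and let $m$ be the smallest power of two not less than $\min\{T,\max\{\sqrt T,(MT/\sigma)^{2/3}\}\}$. The thinned SA algorithm makes at most $4T\log_2(2T)$ calls, and with probability at least $1-\Lambda$,*

$$f(\bar x)-f^*\le CR\log^4T\left[\frac{M+\sigma}{\sqrt T}+\frac{M^{1/3}\sigma^{2/3}\sqrt\ell}{T^{2/3}}+\frac{\sigma\ell}T\right]. \tag{4.2}$$

The middle term balances two errors. Discarding cutting planes costs about $M\sqrt\ell/m$, and the noise in the survivors costs about $\sigma\sqrt{m\ell}/T$.

### 4.2 Convergence analysis

We need two concentration results. The first concerns the scaled error of (4.1),

$$\zeta:=b(\hat g-g(y))=\sum_{j=1}^bP_{j-1}\delta_j,\qquad \delta_j:=G_j-g(y).$$

Although $\zeta$ is a sum of $b$ terms, its size in a fixed direction grows only logarithmically with $b$.

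**Lemma 7** *We have $\mathbb E\zeta=0$ and $\zeta\perp V_0$. For $s\ge C\sigma\log^{3/2}(eb)$,*

*a) $\mathbb E\exp\{\|\zeta\|^2/(bs^2)\}\le2$;*

*b) $\mathbb E\exp\{|\langle\zeta,u\rangle|/s\}\le2$ for every unit vector $u$;*

*c) $\mathrm{Prob}\{\|\zeta\|>s(\sqrt b+x)\}\le e^{-x}$ for every $x\ge0$.*

*Proof.* The terms $P_{j-1}\delta_j$ are martingale differences orthogonal to $V_0$. This gives the first two claims, and F4 gives part a).

For part b), put $L=\log(eb)$ and $\lambda=1/(4\sigma\sqrt L)$. With $\delta_j'=G_j'-g(y)$, define

$$Y_j=\langle\delta_j,P_{j-1}u\rangle,\quad Y_j'=\langle\delta_j',P_{j-1}u\rangle,\quad Z_j=\frac{\|\delta_j-\delta_j'\|^2}{4\sigma^2},\quad\theta_j=\|(P_{j-1}-P_j)u\|^2 .$$

The subspaces are nested, so $\sum_j\theta_j\le1$. Since $P_j(\delta_j-\delta_j')=0$, we have $2\lambda|Y_j-Y_j'|\le\sqrt{\theta_jZ_j/L}$.

Condition on the first $j-1$ pairs of samples. Jensen's inequality, symmetry and the power series of $\cosh$ give

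$$\mathbb Ee^{2\lambda Y_j}\le\mathbb E\cosh\big(2\lambda(Y_j-Y_j')\big)\le1+\mathbb E\big[\theta_j(\cosh\sqrt{Z_j/L}-1)\big].$$

Also $e^{-2\theta_j}\le1-0.8\,\theta_j$. By the arithmetic-geometric mean inequality,

$$\mathbb Ee^{\lambda Y_j-\theta_j}\le1+\tfrac12\mathbb E\big[\theta_j(\cosh\sqrt{Z_j/L}-1.8)\big].$$

The last integrand is nonpositive if $Z_j\le L$. Otherwise it is at most $e^{Z_j/L}\le e^{Z_j+1-L}=e^{Z_j}/b$. Since $\mathbb Ee^{Z_j}\le e$ by B1, the right-hand side is at most $1+e/(2b)$. Multiplying these bounds and using $\sum_j\theta_j\le1$, we obtain

$$\mathbb E\exp\Big\{\lambda\sum_{k<j\le k'}\langle P_{j-1}\delta_j,u\rangle\Big\}\le e^{1+e/2}\le11. \tag{4.3}$$

This holds for $0\le k<k'\le b$ and any unit vector $u$ determined by the first $k$ pairs. Applying it to $\pm u$ and using Jensen's inequality proves b).

For part c), write $P_{j-1}\delta_j=o_j+w_{j-1}$, where $w_j=P_j\delta_1$ and $o_j=P_{j-1}(\delta_j-\delta_1)$. The vectors $o_j\in V_j\cap V_{j-1}^\perp$ are mutually orthogonal. Moreover $o_1=0$, and $o_j=P_{j-1}(\delta_j-\delta_{j-1})$ for $j\ge2$. Except with probability $e^{-x}$, we have $\sum_j\|\delta_j\|^2\le\sigma^2(b+x)$. Every sum of distinct $o_j$ then has norm at most $2\sigma\sqrt{b+x}$.

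Put $K=x/\lambda+2\sigma\sqrt{b+x}$. For each $k=1,2,4,\dots,b/2$ with $w_k\ne0$, apply (4.3) with $k'=2k$ and $u=w_k/\|w_k\|$. The norms $\|w_j\|$ are nonincreasing, and $\langle w_j,u\rangle=\|w_j\|^2/\|w_k\|$ for $j\ge k$. Thus, except with total probability $(1+11\log_2b)e^{-x}$,

$$\|w_0\|\le K\qquad\text{and}\qquad k\|w_{2k}\|^2\le K\|w_k\|\quad(k=1,2,4,\dots,b/2).$$

Induction gives $k\|w_k\|\le4K$ for these $k$. Summing over dyadic ranges, we get $\|\zeta\|\le K(2+4\log_2b)$. Replacing $x$ by $x+\log(1+11\log_2b)$ proves c). ∎

The second result bounds sums of errors whose signs may depend on the errors themselves. Its proof uses the Gaussian change-of-measure technique of Catoni and Giulini [8].

**Lemma 8** *Let $\chi_1,\dots,\chi_J$ be generated in sequence. Suppose that, given the past, each has mean zero and satisfies Lemma 7.a) and b). Split the indices into fixed consecutive blocks of length at most $m$. Let the coefficients $\omega_j$ either all equal one, or be signs drawn between the end of their block $B$ and the start of the next, with*

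$$\mathbb E\Big[\exp\Big\{\sum_{j\in B}\omega_j\theta_j\Big\}\,\Big|\,\text{past}\Big]\le e^{80\|\theta\|^2}\quad\text{for all }\theta .$$

*If $b\max\{J,m\}\le T\le m^2$, then for each $x>0$, with probability at least $1-e^{-x}$,*

$$\sum_B\Big\|\sum_{j\in B}\omega_j\chi_j\Big\|^2\le Cs^2(T+mx+x^2).$$

*Proof.* Let $\Xi$ be the concatenation of the block sums, and put $\psi(y)=80\min\{y^2,|y|\}$. For a fixed vector $v=(v_B)$ and $j\in B$, let

$$Y_j=\langle\chi_j,v_B\rangle,\qquad \phi_j(v)=\mathbb E[e^{\psi(Y_j)}\mid\text{past}].$$

We claim that $D(v):=e^{\langle\Xi,v\rangle}/\prod_j\phi_j(v)$ has expectation at most one. If all coefficients equal one, this follows from the zero conditional means and $e^y-y\le e^{\psi(y)}$. In the other case, bound the terms with $|Y_j|>1$ by $|Y_j|$, and apply the hypothesis on the signs to the rest. The expectation of $\exp\{\sum_{j\in B}\omega_jY_j\}$ over the signs is then at most $\prod_{j\in B}e^{\psi(Y_j)}$. Integrating backwards over the blocks proves the claim.

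Fix $0<\lambda\le c/s$, and let $\pi_v=N(v,\varrho^2I)$ with $\varrho^2=\lambda^2m/T$. With probability at least $1-e^{-x}$, we have $\int D\,d\pi_0\le e^x$. On this event, the variational inequality for relative entropy and Jensen's inequality give, for all $v$ at once,

$$\langle\Xi,v\rangle\le x+\frac{\|v\|^2}{2\varrho^2}+\sum_j\log\int\phi_j\,d\pi_v .$$

Here $\int\phi_j\,d\pi_v=\mathbb Ee^{\psi(Y)}$ with $Y=\langle\chi,v_B\rangle+\varrho\|\chi\|\gamma$, where $\chi$ has the conditional law of $\chi_j$ and $\gamma$ is an independent standard normal variable. By a) and b), $\mathbb Ee^{|Y|/\kappa}\le2$ for $\kappa=Cs(\|v_B\|+\varrho\sqrt b)$.

Let $\|v\|=\lambda$. Since $\varrho^2b\le\lambda^2$, the number $\kappa$ is as small as we wish when $c$ is small. The inequality $e^{\psi(y)}\le1+80y^2e^{80|y|}$ then gives $\log\mathbb Ee^{\psi(Y)}\le C\kappa^2$. These bounds sum over $j$ to at most $Cs^2(m\lambda^2+Jb\varrho^2)\le Cs^2m\lambda^2$. Therefore

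$$\lambda\|\Xi\|\le K+Cs^2m\lambda^2,\qquad K:=x+T/m.$$

The choice $\lambda=(c/s)\min\{1,\sqrt{K/m}\}$ yields $\|\Xi\|^2\le Cs^2(K^2+mK)$. Since $T^2/m^2\le T$, the lemma follows. ∎

**Proof of Theorem 6:** Level $i$ receives $T/2^i$ records, each costing at most $4\cdot2^i$ calls. This gives the bound on the number of calls. There are at most $2T$ records in all, and a level $i<H$ is halved $2^{H-i}$ times.

A record of level $i$ has the form

$$a=2^iA_yg(y)+\chi+\beta, \tag{4.4}$$

where $\chi=A_y\zeta$ and $\beta$ is the finite-difference error. Given the past, $\chi$ has mean zero and satisfies Lemma 7.a)–c), with $b=2^i$ and the value of $s$ from step 0. It is orthogonal to the values of $z_{i-1}$ and $z_i$ at the time of its creation. These properties do not depend on the accuracy of the finite differences.

Except with probability $\Lambda/2$, every record has $\|\beta\|\le M/T^2$. Put

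$$\ell'=\ell+\log(6H+8),\qquad \Gamma=T+m\ell'+\ell'^2 .$$

Below we exclude at most $3H+4$ further events, each of probability at most $e^{-\ell'}$.

*Step 1: a bound on the optimality gap.* In a halving, attach the sign $\omega=1$ to kept records and $\omega=-1$ to the others, and put $\Delta=\sum_{\mathcal B_i}\omega a$. The sum of all stored vectors changes by $E+\Delta$, while $S_H$ changes by $E$. At termination only $\mathcal B_H$ is nonempty, so

$$\sum_{\mathcal B_H}a=S_H+\sum q+\sum\Delta .$$

Take the inner product with $u=(x^*,1)$. Each $q$ lies in the polar cone of $\mathcal K$, so $\langle q,u\rangle\le0$. Also $\langle A_yg(y),u\rangle\ge f(y)-f^*$. By (4.4) and convexity,

$$T[f(\bar x)-f^*]\le\sqrt2\,\|S_H\|+\sqrt2\,\Big\|\sum_{\mathcal B_H}\chi\Big\|+\sum\langle\Delta,u\rangle+CM. \tag{4.5}$$

By Lemma 8, the second term is at most $Cs\sqrt\Gamma$.

*Step 2: the corrections.* The true subgradients cancel in $E$. Apart from finite-difference errors,

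$$E=\sum_{\rm kept}\chi^+-\sum_{\mathcal B_i}\chi-\sum_{\mathcal B_i}\omega\chi . \tag{4.6}$$

The omitted errors have total norm at most $6M/T$ over the whole run. The two records of a pair have opposite signs, so Lemma 2 supplies the hypothesis of Lemma 8. We apply that lemma to the three sums at each level, with one block per halving, and obtain

$$\sum\|E\|^2\le C(Hs^2\Gamma+M^2). \tag{4.7}$$

The vector $z_i$ is unchanged by step 1 of the algorithm and by halvings below level $i$. Halvings above level $i$ occur only when $\mathcal B_i$ is empty. Thus $z_i$ is constant while $\mathcal B_i$ fills, and the right-hand side of (4.6) is orthogonal to it.

*Step 3: the norm of $S_H$.* Let $\Phi=\sum_i\|S_i\|^2$, and let $\Phi_{\max}$ be its maximum over the run. Step 1 of the algorithm moves the mean $\bar S$ to $p+a$ and preserves the differences $S_i-\bar S$. We have $\|p\|\le\|\bar S\|$ and

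$$\langle p,a\rangle=\nu\langle\hat g,y-x\rangle\le M\|a\|.$$

Hence this step increases $\Phi$ by at most $(H+1)(M+\|a\|)^2$. By Lemma 7.a) and Markov's inequality, these increases total at most $C(H+1)[M^2T+s^2(T+\ell')]$.

A halving at level $i$, with $k=H-i$, changes $\Phi$ by

$$-\|S_i\|^2+2\langle z_i+kS_i,E\rangle+k\|E\|^2\ \le\ 2\langle z_i,E\rangle+(k^2+k)\|E\|^2 .$$

By Step 2, only finite-difference errors contribute to $\langle z_i,E\rangle$. Since $\|z_i\|\le2H\sqrt{\Phi_{\max}}$, these terms total at most $CM\sqrt{\Phi_{\max}}$. Using (4.7) and solving the resulting quadratic inequality, we get

$$\|S_H\|\le\sqrt{\Phi_{\max}}\le C\log^3T\,\big(M\sqrt T+\sigma\sqrt\Gamma\big). \tag{4.8}$$

*Step 4: the discarded records.* A record of level $i$ has $\|a\|\le\tau_i/2+sY$, where

$$Y=(\|\chi\|/s-2^{i/2}-\log T)_+ .$$

By Lemma 7.c), $\mathbb E[e^{Y/2}\mid\text{past}]\le1+1/T$. Hence the sum of $Y$ over all records is at most $2\ell'+4$, except with probability $e^{-\ell'}$. The projections onto the balls of radius $\tau_i$ therefore change $\sum\langle\Delta,u\rangle$ by at most $Cs\ell'$.

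For the projected differences, apply the first bound of Lemma 2 conditionally at each halving. Since $2^H=T/m\le m$,

$$\sum_{i<H}2^{H-i}\tau_i^2\le C\big(M^2T^2/m^2+ms^2\log^2T\big).$$

Chernoff's inequality now gives

$$\sum\langle\Delta,u\rangle\le C\Big(\frac{MT\sqrt{\ell'}}m+s\sqrt{m\ell'}\,\log T+s\ell'\Big). \tag{4.9}$$

*Step 5: conclusion.* Insert (4.8) and (4.9) into (4.5), and use $\ell'\le C\ell\log T$. With probability at least $1-\Lambda$,

$$f(\bar x)-f^*\le C\log^4T\left[\frac{M+\sigma}{\sqrt T}+\frac{M\sqrt\ell}m+\frac{\sigma\sqrt{m\ell}}T+\frac{\sigma\ell}T\right].$$

If $m=T$, there are no halvings and the second term is absent. Otherwise $m\ge(MT/\sigma)^{2/3}$, which bounds that term as required. In both cases $m\le2\sqrt T+2(MT/\sigma)^{2/3}$. Together with $\sqrt\ell\,T^{-3/4}\le T^{-1/2}+\ell/T$, this bounds the third term. Undoing the scaling gives (4.2). ∎

### 4.3 Complexity for convex and strongly convex problems

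Strong convexity is handled by shrinking the domain, as in [12].

**Corollary 9** *If $r\le M/2$ and $\Lambda\le1/4$, then $N^*\le C\mathcal N\log^{10}\mathcal N$.*

*Proof.* Take $T\asymp\mathcal N\log^8\mathcal N$, with a large enough constant, in Theorem 6. On any domain of radius $R'$, the error is then at most $rR'/4$ with probability $1-\Lambda$, after $C\mathcal N\log^9\mathcal N$ calls. This settles the case $r=\epsilon/R$.

Now let $r=\sqrt{\mu\epsilon}$. Every $x_1\in X$ is within $R_1=2M/\mu$ of $x^*$. At stage $k$, run the method on $\{x\in X:\|x-x_k\|\le R_k\}$, call the output $x_{k+1}$, and put $R_{k+1}=\sqrt{rR_k/\mu}$. If the domain contains $x^*$ and the stage succeeds, then

$$\frac\mu2\|x_{k+1}-x^*\|^2\le f(x_{k+1})-f^*\le\frac{rR_k}4,$$

so the next domain also contains $x^*$.

Each stage replaces $\mu R_k/r$ by its square root. Hence $R_K\le4r/\mu$ for some $K\le C\log\log(8M/r)$, and stage $K$ has error at most $r^2/\mu=\epsilon$. Allowing failure probability $\Lambda/K$ per stage multiplies the total cost by at most $CK\log(eK)\le C\log\mathcal N$. ∎

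Theorem 3 and Corollary 9 together prove (1.5).

## 5 Concluding remarks

Under (1.4), we have determined, up to logarithmic factors, how far exact function values can improve the large-deviation complexity of Euclidean Lipschitz problems with light-tailed subgradient noise. Nonsmoothness and noise together create a cost of order $\sigma\sqrt M\,\ell^{3/4}/r^{3/2}$, which can dominate the purely deterministic and purely stochastic terms.

Three questions remain open. We have not optimized the logarithmic factors in (1.5), and do not know which are necessary. Our algorithm uses very short finite differences, so it does not describe the transition from (1.3) to (1.1) as the value noise grows. Finally, we have not treated objectives with an additional smooth component, for which one would also want the accelerated dependence on the smoothness constant obtained in [11].
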